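# Asking for what is already there: the cost of prompt-free encoding in DiffEdit

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffEdit encodes an image with the unconditional diffusion model and decodes it with the model conditioned on a text query. We ask what this does to images that already satisfy the query. Even with exact noise estimators, their distribution changes. We show that the change is controlled by the information about the query that Gaussian noise destroys. This quantity is also the integrated squared contrast between the two noise estimates from which DiffEdit computes its mask. We prove a transport inequality with optimal constant, which has Talagrand's Gaussian inequality as a limit. We also prove a relative entropy bound averaged over noise levels, again with optimal constant, and a Hellinger bound at every noise level. The results hold for every bounded image distribution, with no smoothness or separation assumption. They imply that deterministic DDIM decoding recovers any attribute of a noised image within a universal factor of the Bayes error at a slightly higher noise level.

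## 1 Introduction

The simplest request one can make to an image editor is one that is already satisfied, such as turning a zebra into a zebra. We call this a *redundant edit*. At a minimum, a random zebra should come back as a random zebra.

With exact noise estimators, SDEdit (Meng et al., 2022) passes this test: it adds Gaussian noise, and noised zebras are what the zebra decoder expects. DiffEdit (Couairon et al., 2022) replaces the noise by DDIM encoding with the empty prompt, and can fail it. Suppose that images are uniform on $[0,1]$ and that zebras form the interval $[1-\pi,1]$. At full encoding ratio, encoder and decoder are quantile maps, and their composition is $x\mapsto 1-\pi+\pi x$. Edited zebras fill $[1-\pi^2,1]$, only a fraction $\pi$ of their class.

In practice, encoding stops at an intermediate noise level. If zebras are still recognizable there, one expects the missing prompt to be harmless. This does not follow from standard arguments. The encoder is a deterministic flow with no useful Lipschitz bound, and Girsanov's theorem does not apply to it. A flow could in principle exchange two classes while keeping every noisy marginal correct.

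We prove that the DDIM flow cannot do so. Let $\Delta(\tau)$ be the information about the query that is lost at noise level $\tau$. A redundant edit changes the image distribution by at most $4\Delta(e\tau)$ in squared Hellinger distance. The factor $e$ can be brought arbitrarily close to one at a logarithmic price. The same bounds compare DDIM encoding with SDEdit for edits that are not redundant.

## 2 Related work

**Editing by inversion.** Couairon et al. (2022, Proposition 1) bound the pixel distance of an unmasked edit by Grönwall's inequality. Their bound is exponential in a Lipschitz constant of the noise estimator, assumed uniform over noise levels. No such constant exists for exact estimators of discrete or lower-dimensional data. Later methods often encode with a source caption (Mokady et al., 2023). Nie et al. (2024) show that ODE decoding conserves the relative entropy between the latent law it receives and the one it expects. We bound this mismatch for prompt-free encoding.

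**Deterministic samplers.** Guarantees for the probability flow typically use Lipschitz scores and corrector steps (Chen et al., 2023), or control the Jacobian of the score error (Li et al., 2024). The flow is that of Kim and Milman (2012), whose stability Chewi et al. (2026) establish under a regularity condition on the target. Zilberstein et al. (2026) study flow maps as denoisers and prove optimality for Gaussian data. The theory of critical windows (Li and Chen, 2024; Li et al., 2025) determines when noising and denoising preserves a class, for stochastic samplers. Our results concern the deterministic sampler and arbitrary bounded data.

**Transport inequalities.** Our proof combines known tools. Differentiating a Wasserstein distance along a diffusion goes back to Otto and Villani (2000). We use the displacement convexity of entropy (McCann, 1997) in the tangent form that underlies the proofs of Talagrand (1996) and Cordero-Erausquin (2002). Comparing gradient flows through tangent inequalities is standard (Ambrosio et al., 2008). The new step is that, for two exact DDIM flows, this comparison produces the lost information *minus* the relative entropy we want to bound.

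## 3 Framework

We first recall DDIM encoding, then define redundant edits and state our bounds.

### 3.1 Background: exact DDIM encoding and decoding

Let $p$ be a probability measure on $\mathbb R^d$ with bounded support. Let $p_\sigma$ be the law of $X+\sigma Z$, where $X\sim p$ and $Z\sim\mathcal N(0,I)$ are independent. The exact noise estimator is
$$\epsilon_p(x,\sigma)=\mathbb E[Z\mid X+\sigma Z=x]=-\sigma\nabla\log p_\sigma(x).$$
In the rescaled variables used by Couairon et al., DDIM (Song et al., 2021) follows the ODE
$$\frac{dx_\sigma}{d\sigma}=\epsilon_p(x_\sigma,\sigma),\tag{1}$$
and encoding ratio $r$ corresponds to the noise level $\tau=\sqrt{1/\alpha_r-1}$.

For $\sigma$ in a compact subset of $(0,\infty)$, this vector field is smooth and globally Lipschitz, and its flow carries $p_s$ to $p_\sigma$. There is therefore a random solution with $x_\sigma\sim p_\sigma$ for all $\sigma>0$. Since $\mathbb E\|\epsilon_p(x_\sigma,\sigma)\|^2\le d$, the limit $x_0$ exists almost surely, has law $p$, and
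$$\mathbb E\|x_\sigma-x_s\|^2\le d\,(\sigma-s)^2\qquad(s,\sigma\ge0).\tag{2}$$

The *decoder* $D^p_\tau$ is the map $x_\tau\mapsto x_0$. The *encoder* $E^p_\tau$ draws $x_\tau$ from its conditional law given $x_0$. When the decoder is one-to-one, this is the usual deterministic encoder. The definition also covers singular data, where many trajectories leave the same image.

We write $W_2$ for the quadratic Wasserstein distance and $H(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_{L^2}$ for the Hellinger distance. Recall that $H^2\le\mathrm{KL}$.

### 3.2 Redundant edits

Let $q$ be the law of images with a given caption. If the caption has probability $\pi>0$, then $q=\rho\,p$ with $0\le\rho\le1/\pi$. This is our only assumption on $q$. As in the analysis of Couairon et al., we study the editor without its mask.

**Step 1: Encoding.** An image $X\sim q$ is encoded without its caption. We write $\nu_\tau$ for the law of $E^p_\tau(X)$.

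**Step 2: Decoding.** The latent is decoded with $D^q_\tau$. We write $\hat q_\tau$ for the law of the result.

The decoder $D^q_\tau$ sends $q_\tau$ to $q$. By data processing,
$$H(\hat q_\tau,q)\le H(\nu_\tau,q_\tau),\qquad \mathrm{KL}(\hat q_\tau\|q)\le \mathrm{KL}(\nu_\tau\|q_\tau),$$
with equality when that decoder is one-to-one. It therefore suffices to compare $\nu_\tau$ with $q_\tau$. We do so through the *lost information*
$$\Delta(\tau)=\mathrm{KL}(q\|p)-\mathrm{KL}(q_\tau\|p_\tau).$$
It is nondecreasing and at most $\log(1/\pi)$. It tends to zero with $\tau$, by lower semicontinuity of relative entropy. The mismatched estimation identity (Verdú, 2010) gives
$$\Delta(\tau)=\int_0^\tau \mathbb E_{y\sim q_\sigma}\|\epsilon_q(y,\sigma)-\epsilon_p(y,\sigma)\|^2\,\frac{d\sigma}{\sigma}.\tag{3}$$
The difference inside the norm is the contrast that DiffEdit uses to build a mask when the reference text is empty. Kong et al. (2024) use identities of this kind to attribute information to pixels.

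### 3.3 Theoretical analysis

**Proposition 1.** *For all $p,q$ as above and all $\tau>0$,*
$$W_2^2(\nu_\tau,q_\tau)\le 2\tau\int_0^\tau\Delta(\sigma)\,d\sigma\le 2\tau^2\Delta(\tau),\tag{4}$$
$$\int_0^\tau \mathrm{KL}(\nu_\sigma\|q_\sigma)\,\frac{d\sigma}{\sigma}\le\int_0^\tau\Delta(\sigma)\,\frac{d\sigma}{\sigma}.\tag{5}$$
*The constant $2$ in (4) and the constant $1$ in (5) are optimal.*

Proofs are in Appendix A, and optimality is shown in Section 4.1. By (4), the latents can be corrected with a root mean square displacement of $\tau\sqrt{2\Delta(\tau)}$, whereas the noise itself has size $\tau\sqrt d$.

Inequality (5) becomes false if the integrals are removed (Section 4.2). At a single noise level we have the following bounds.

**Proposition 2.** *For all $\tau>0$ and all integers $m\ge1$,*
$$H^2(\nu_\tau,q_\tau)\le4\,\Delta(e\tau),\qquad H^2(\nu_\tau,q_\tau)\le36\,m\,\Delta\big(e^{2^{-m}}\tau\big).\tag{6}$$
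*If $\Delta(\tau)>0$, then also*
$$H^2(\nu_\tau,q_\tau)\le72\,\Delta(\tau)\Big\lceil\log_2\Big(2+\frac{d}{\pi\Delta(\tau)}\Big)\Big\rceil.\tag{7}$$

So a redundant edit nearly preserves the distribution whenever noise nearly preserves the information about the caption. Data processing gives two further consequences.

* **Arbitrary edits.** Take inputs from $q$ and apply any decoder to the latent, with any query, network or guidance scale. The output laws under DDIM encoding and under SDEdit noising obey the same bounds.
* **Dropping the prompt.** Since $D^p_\tau$ sends $\nu_\tau$ to $q$, the bounds also hold for $H^2((D^p_\tau)_\#q_\tau,q)$. This is the error of a conditional DDIM sampler that switches to the unconditional model below level $\tau$.

We now turn to individual images. An *attribute* is a map $f\in L^2(p)$ with values in a separable Hilbert space. Examples are a class label, a perceptual embedding, or the pixels inside a mask. No continuity is required. Its Bayes error under noise is
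$$\mathrm{mmse}_f(\tau)=\mathbb E\big\|f(X)-\mathbb E[f(X)\mid X+\tau Z]\big\|^2,\qquad X\sim p.$$

**Proposition 3.** *For every attribute $f$, all $\tau>0$ and all integers $m\ge1$,*
$$\mathbb E\big\|f(X)-f(D^p_\tau(X+\tau Z))\big\|^2\le\min\Big\{9\,\mathrm{mmse}_f(e\tau),\ 73\,m\,\mathrm{mmse}_f\big(e^{2^{-m}}\tau\big)\Big\}.$$
*In particular, let $c$ be a label with finitely many values, and let $b(\tau)$ be the smallest error probability for guessing $c(X)$ from $X+\tau Z$. Then*
$$b(\tau)\le\mathbb P\big[c(D^p_\tau(X+\tau Z))\ne c(X)\big]\le9\,b(e\tau).$$

The decoder does not know $f$. A single deterministic map satisfies these bounds for all attributes at once.

**Proposition 4.** *Let $(X,Q)$ be a random image and its caption, with $X\sim p$ and finitely many captions. Let $\hat X$ be the result of the redundant edit of $X$ with query $Q$ at level $\tau$. If the range of $f$ has diameter at most one, then*
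$$\big(\mathbb E\|f(\hat X)-f(X)\|^2\big)^{1/2}\le6\sqrt{\mathrm{mmse}_f(e\tau)}+2\sqrt{I(Q;X)-I(Q;X+e\tau Z)},$$
*where $I$ denotes mutual information.*

## 4 Examples

Three solvable models show the limits of these bounds. In dimension one the flow preserves order, so $D^p_\tau$ is the nondecreasing map sending $p_\tau$ to $p$. We write $\bar\Phi$ for the standard Gaussian tail function.

### 4.1 Two images: the constants are optimal

Let $p=(1-\pi)\delta_0+\pi\delta_1$ and $q=\delta_1$. Then $\nu_\tau$ is $p_\tau$ conditioned on its upper tail of mass $\pi$. Its mean is at least $\tau z_\pi$, where $\bar\Phi(z_\pi)=\pi$. The mean of $q_\tau$ is $1$, so $W_2(\nu_\tau,q_\tau)\ge\tau z_\pi-1$. For $\pi<1/2$ this gives
$$\liminf_{\tau\to\infty}\frac{W_2^2(\nu_\tau,q_\tau)}{\tau^2\Delta(\tau)}\ge\frac{z_\pi^2}{\log(1/\pi)}.$$
The right side tends to $2$ as $\pi\to0$, so (4) is sharp.

For (5), fix $\pi$. The inequality $\log(1+x)\le\sqrt x$ gives
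$$\Delta(\sigma)=\mathbb E\log\Big(1+\tfrac{1-\pi}{\pi}e^{-1/(2\sigma^2)-Z/\sigma}\Big)\le\pi^{-1/2}e^{-1/(8\sigma^2)},$$
so both integrals are finite. Since $\mathrm{KL}(\nu_\sigma\|p_\sigma)=\log(1/\pi)$ and $\nu_\sigma\le p_\sigma/\pi$,
$$\mathrm{KL}(\nu_\sigma\|q_\sigma)=\log\frac1\pi-\int\log\frac{q_\sigma}{p_\sigma}\,d\nu_\sigma\ge\log\frac1\pi-\frac1\pi\|q_\sigma-p_\sigma\|_{L^1}.$$
The last term vanishes as $\sigma\to\infty$, and $\Delta\le\log(1/\pi)$. The ratio of the two sides of (5) therefore tends to one.

### 4.2 Three images: (5) fails at a single level

Take $\tau=1$ and a large integer $n$. Place atoms at $a_1=-n$, $a_0=-n/2$ and $a_2=n^3$, with masses $1/\bar\Phi(n)$, $1$ and $1/\bar\Phi(n^3)$. We omit the normalization, which cancels in ratios. Set $f(a_j)=j$ and
$$J_1=(-\infty,-n^{-2}),\qquad J_0=[-n^{-2},0],\qquad J_2=(0,\infty).$$
We have $\bar\Phi(n-n^{-2})/\bar\Phi(n)\to1$ and $\bar\Phi(n^3+n^{-2})/\bar\Phi(n^3)\le e^{-n}$. Hence, up to $o(1)$, noise sends one unit of mass from $a_0$ to $J_1$, one from $a_1$ to $J_2$, and one from $a_2$ to $J_0$. The rest of each $a_j$ lands in $J_j$.

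Each $J_j$ thus has the mass of $a_j$ up to $o(1)$. By monotonicity, the decoder equals $a_j$ on $J_j$ outside a set of mass $o(1)$. Its squared error on $f$ is $1+1+4+o(1)$. The estimator equal to $1$ on $J_1$ and $2$ elsewhere has error $2+o(1)$.

DDIM therefore has error at least $(3-o(1))\,\mathrm{mmse}_f(1)$, whereas posterior sampling has error $2\,\mathrm{mmse}_f(1)$. By (15) and (16) below, small tilts $q$ of $p$ along the centered attribute satisfy
$$\mathrm{KL}(\nu_1\|q_1)\ge(2-o(1))\,\Delta(1).$$

### 4.3 Binary images: individual pixels can change

Let $p$ be uniform on $\{-1,1\}^d$, and let $q$ have independent pixels with mean $\delta=d^{-2/3}$. Then $\Delta(\tau)\le\mathrm{KL}(q\|p)\le d\delta^2\to0$.

Both flows act pixel by pixel, so consider one pixel. The unconditional decoder thresholds at $0$. The conditional decoder thresholds at the point $t<0$ with $q_\tau((t,0))=\delta\,\bar\Phi(1/\tau)$. The pixel flips when its latent lies in $(t,0)$. For this pixel $\nu_\tau\ge\frac{1-\delta}{1+\delta}q_\tau$, so the expected number of flipped pixels is at least
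$$(1-o(1))\,\bar\Phi(1/\tau)\,d^{1/3}.$$
Small lost information thus gives no dimension-free bound on pixel distance.

## 5 Conclusion

The cost of encoding without a prompt is controlled by the information about that prompt which noise would destroy. For every bounded image distribution, DDIM encoding and Gaussian noising treat a class almost identically as long as the class remains recognizable.

We have not determined whether the logarithm in (7) can be replaced by a universal constant. Our analysis assumes exact estimators and continuous time, and it does not cover the pasting of background latents.

## 6 Reproducibility statement

The paper contains no numerical experiments. All bounds are proved in Appendix A.

## A Theoretical results

All four propositions follow from one differential inequality, which we prove first.

### A.1 A differential inequality

Let $(x_\sigma)_{\sigma\ge0}$ be the unconditional trajectory of Section 3.1, under a probability $\mathbb P$. Put
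$$\rho_\sigma=q_\sigma/p_\sigma,\qquad\rho_0=\rho,\qquad R_\sigma=\rho_\sigma(x_\sigma)\in[0,1/\pi].$$
For $\sigma\ge s\ge0$, let $\nu^s_\sigma$ be the law of $x_\sigma$ under $R_s\mathbb P$. It is obtained by starting from $q_s$ and following the unconditional flow. In particular, $\nu^0_\sigma=\nu_\sigma$ and $\nu^s_s=q_s$.

For $\sigma>0$ the whole trajectory is a function of $x_\sigma$. So the density of $\nu^s_\sigma$ with respect to $p_\sigma$, evaluated at $x_\sigma$, is $R_s$. Define
$$K_s(\sigma)=\mathrm{KL}(\nu^s_\sigma\|q_\sigma)=\mathbb E\Big[R_s\log\frac{R_s}{R_\sigma}\Big],\qquad w_s(\sigma)=\frac{W_2^2(\nu^s_\sigma,q_\sigma)}{2\sigma^2}.$$
By (2), both $\sigma\mapsto\nu^s_\sigma$ and $\sigma\mapsto q_\sigma$ are $\sqrt{d/\pi}$-Lipschitz for $W_2$. Hence $w_s$ is locally Lipschitz at positive noise levels, $w_0$ is bounded, and $w_s(s)=0$ when $s>0$.

**Lemma.** *For every $s\ge0$ and almost every $\sigma>s$,*
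$$\sigma\,w_s'(\sigma)\le\Delta(\sigma)-\Delta(s)-\max\{K_s(\sigma),\,w_s(\sigma)\}.\tag{8}$$

*Proof.* Fix a point $\sigma$ where $w_s$ is differentiable. Let
$$\phi_p(x)=\log p_\sigma(x)+\frac{\|x\|^2}{2\sigma^2}=\log\int e^{\langle x,a\rangle/\sigma^2-\|a\|^2/(2\sigma^2)}\,p(da)+\text{const},$$
and define $\phi_q$ likewise. Both functions are convex. Their gradients and Hessians are bounded because the supports are bounded. This justifies the differentiations under the expectation below. Moreover $\phi_q-\phi_p=\log\rho_\sigma$, and (1) reads
$$\frac{d}{d\sigma}\frac{x_\sigma}{\sigma}=-\nabla\phi_p(x_\sigma).$$

*Moving an optimal coupling.* Let $(U,V)$ be an optimal coupling of $\nu^s_\sigma$ and $q_\sigma$. Move $U$ with the flow of $p$ and $V$ with the flow of $q$. At each nearby level $t$ this couples $\nu^s_t$ and $q_t$. Thus $\frac12\mathbb E\|U_t/t-V_t/t\|^2\ge w_s(t)$, with equality at $t=\sigma$. The two derivatives agree there, so
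$$\sigma w_s'(\sigma)=\mathbb E\langle\nabla\phi_p(U),V-U\rangle+\mathbb E\langle\nabla\phi_q(V),U-V\rangle.$$
By convexity, the first term is at most $\mathbb E[\phi_p(V)-\phi_p(U)]$. The second equals $\mathbb E[\phi_q(U)-\phi_q(V)]-B$, where
$$B=\mathbb E\big[\phi_q(U)-\phi_q(V)-\langle\nabla\phi_q(V),U-V\rangle\big]\ge0.$$
Therefore $\sigma w_s'(\sigma)\le\mathbb E\log\rho_\sigma(U)-\mathbb E\log\rho_\sigma(V)-B$. The two expectations are
$$\mathbb E\log\rho_\sigma(U)=\mathbb E[R_s\log R_\sigma]=\mathrm{KL}(q_s\|p_s)-K_s(\sigma),\qquad\mathbb E\log\rho_\sigma(V)=\mathrm{KL}(q_\sigma\|p_\sigma).$$
We obtain
$$\sigma w_s'(\sigma)\le\Delta(\sigma)-\Delta(s)-\big(K_s(\sigma)+B\big).\tag{9}$$
Since $B\ge0$, it remains to show that $K_s(\sigma)+B\ge w_s(\sigma)$.

*Convexity of entropy.* Write $\mathrm{Ent}(\alpha)=\int\alpha\log\alpha$. We use McCann's theorem: if $(U,V)$ optimally couples two absolutely continuous laws with finite second moments, and $\alpha_\theta$ is the law of $V+\theta(U-V)$, then $\theta\mapsto\mathrm{Ent}(\alpha_\theta)$ is convex on $[0,1]$.

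Our two laws have bounded densities and finite second moments, hence finite entropies. Convexity and $\mathrm{KL}(\alpha_\theta\|q_\sigma)\ge0$ give
$$\mathrm{Ent}(\nu^s_\sigma)-\mathrm{Ent}(q_\sigma)\ge\frac{\mathrm{Ent}(\alpha_\theta)-\mathrm{Ent}(q_\sigma)}{\theta}\ge\frac{\mathbb E[\log q_\sigma(V+\theta(U-V))-\log q_\sigma(V)]}{\theta}.$$
Let $\theta\to0$ and use $K_s(\sigma)=\mathrm{Ent}(\nu^s_\sigma)-\mathbb E\log q_\sigma(U)$. Then
$$K_s(\sigma)\ge\mathbb E\big[\log q_\sigma(V)-\log q_\sigma(U)+\langle\nabla\log q_\sigma(V),U-V\rangle\big]=\frac{\mathbb E\|U-V\|^2}{2\sigma^2}-B.$$
The right side is $w_s(\sigma)-B$, which completes the proof. ∎

### A.2 Proof of Proposition 1

With $s=0$, the lemma gives $(\sigma w_0)'\le\Delta$ almost everywhere. Since $w_0$ is bounded, integration from zero yields
$$w_0(\tau)\le\frac1\tau\int_0^\tau\Delta(\sigma)\,d\sigma\le\Delta(\tau).\tag{10}$$
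This is (4).

The lemma also gives $K_s\le\Delta-\Delta(s)-\sigma w_s'$. Integrate against $d\sigma/\sigma$ and use $w_s\ge0$. For $s=0$ and $0<a<b$, (10) gives
$$\int_a^bK_0(\sigma)\,\frac{d\sigma}\sigma\le\Delta(a)+\int_a^b\Delta(\sigma)\,\frac{d\sigma}\sigma.\tag{11}$$
Letting $a\to0$ proves (5). ∎

For $0<s<b$, the same integration with $w_s(s)=0$ gives
$$\int_s^bK_s(\sigma)\,\frac{d\sigma}\sigma\le\log(b/s)\,\big(\Delta(b)-\Delta(s)\big).\tag{12}$$

### A.3 Proof of Proposition 2

Let $h(s,t)=\|\sqrt{R_s}-\sqrt{R_t}\|_{L^2(\mathbb P)}$. This is a pseudometric on noise levels. For $s<t$ we have $h(s,t)=H(\nu^s_t,q_t)$, so $h(s,t)^2\le K_s(t)$. We compare two levels through a third, later one:
$$h(s,t)\le\sqrt{K_s(\sigma)}+\sqrt{K_t(\sigma)}\qquad(s<t<\sigma).\tag{13}$$

*First bound.* Take $s=0$ and $t=\tau$. Average (13) over $\sigma\in[\tau,e\tau]$ with the probability measure $d\sigma/\sigma$. By Jensen's inequality, (11) and (12),
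$$h(0,\tau)\le\sqrt{\Delta(e\tau)+\Delta(\tau)}+\sqrt{\Delta(e\tau)-\Delta(\tau)}\le2\sqrt{\Delta(e\tau)}.$$

*Second bound.* Suppose that $0<s<t<b$ and $\log(b/s)=3\log(b/t)$. Averaging (13) over $[t,b]$ in the same way and using (12) twice gives
$$h(s,t)\le(1+\sqrt3)\sqrt{\Delta(b)-\Delta(s)}.\tag{14}$$
Put $t_k=e^{-2^{-k}}\tau$ and $\tau'=e^{2^{-m}}\tau$. Apply (14) to the triples $(t_k,t_{k+1},t_{k+2})$ for $0\le k\le m-2$, and to $(t_{m-1},\tau,\tau')$.

No point lies in the interior of more than two of the $m$ corresponding intervals $[s,b]$. The increments of $\Delta$ over them therefore sum to at most $2\Delta(\tau')$. By the triangle and Cauchy–Schwarz inequalities,
$$h(t_0,\tau)\le(1+\sqrt3)\sqrt{2m\,\Delta(\tau')}\le4\sqrt{m\,\Delta(\tau')}.$$
Since $t_0=\tau/e$, the first bound gives $h(0,t_0)\le2\sqrt{\Delta(\tau)}$. Hence $h(0,\tau)\le6\sqrt{m\,\Delta(\tau')}$, which completes (6).

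*Third bound.* By conditional Jensen and $q\le p/\pi$,
$$\mathbb E_{q_\sigma}\|\epsilon_q-\epsilon_p\|^2\le\mathbb E_{X\sim q}\|Z-\epsilon_p(X+\sigma Z,\sigma)\|^2\le\frac1\pi\,\mathbb E_{X\sim p}\|Z-\epsilon_p(X+\sigma Z,\sigma)\|^2\le\frac d\pi.$$
By (3), $\Delta(\tau')\le\Delta(\tau)+2^{-m}d/\pi$. Choosing $m$ as the ceiling in (7) gives $\Delta(\tau')\le2\Delta(\tau)$, and (7) follows. ∎

As a by-product, $H(\nu^s_\tau,\nu_\tau)=h(0,s)\to0$ as $s\to0$. For singular data, our latent law is thus the limit of adding a small amount of noise and then running the ODE.

### A.4 Proof of Proposition 3

Assume first that $f$ is real, bounded and centered under $p$. Put
$$u_\sigma(y)=\mathbb E[f(X)\mid X+\sigma Z=y],\qquad g=\mathbb E\big(f(x_0)-u_\tau(x_\tau)\big)^2.$$
The residual $f(X)-u_\tau(X+\tau Z)$ is orthogonal to all square-integrable functions of $X+\tau Z$. Therefore
$$\mathbb E\big(f(X)-f(D^p_\tau(X+\tau Z))\big)^2=\mathrm{mmse}_f(\tau)+g.\tag{15}$$
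For small $\delta$, take $q=(1+\delta f)p$. Then $R_\sigma=1+\delta u_\sigma(x_\sigma)$ with $|u_\sigma|\le\sup|f|$. Taylor expansion gives
$$\Delta(\sigma)=\frac{\delta^2}2\mathrm{mmse}_f(\sigma)+O(\delta^3),\qquad K_0(\tau)=\frac{\delta^2}2g+O(\delta^3),\qquad h(0,\tau)^2=\frac{\delta^2}4g+O(\delta^3).\tag{16}$$
Insert these in (6) and let $\delta\to0$:
$$g\le8\,\mathrm{mmse}_f(e\tau),\qquad g\le72\,m\,\mathrm{mmse}_f\big(e^{2^{-m}}\tau\big).$$
Since $\mathrm{mmse}_f$ is nondecreasing, (15) gives the claim.

Adding a constant to $f$ changes neither side. Both sides are continuous in $f\in L^2(p)$, because $X$ and $D^p_\tau(X+\tau Z)$ both have law $p$. The claim thus extends to every real attribute, and to Hilbert-valued attributes by summing over coordinates.

For a label, let $f$ be its one-hot encoding. The squared error is twice the probability of a wrong label. Using the Bayes classifier as an estimator shows that $\mathrm{mmse}_f\le2b$. The lower bound holds because $c\circ D^p_\tau$ is itself a classifier. ∎

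### A.5 Proof of Proposition 4

Let $\alpha$ be the law of $(Q,E^p_\tau(X))$ and $\beta$ the law of $(Q,X+\tau Z)$. Averaging (6) over captions gives
$$H^2(\alpha,\beta)\le4\big(I(Q;X)-I(Q;X+e\tau Z)\big).$$
Write $D^Q_\tau$ for the decoder conditioned on $Q$, and set
$$G(Q,y)=\|f(D^Q_\tau y)-f(D^p_\tau y)\|\le1.$$
Since $D^p_\tau(E^p_\tau(X))=X$ almost surely, the quantity to bound is
$$\|G\sqrt\alpha\|_{L^2}\le\|G\sqrt\beta\|_{L^2}+H(\alpha,\beta).$$
Under $\beta$, compare each decoded image with $X$. Apply Proposition 3 to $p$ and to each conditional law of $X$ given $Q$. Revealing $Q$ cannot increase the average Bayes error, so each comparison contributes at most $3\sqrt{\mathrm{mmse}_f(e\tau)}$. ∎

### A.6 Links to optimal transport

The DDIM encoder is in general not an optimal transport map (Lavenant and Santambrogio, 2022). Our proof does not need it to be, since it chooses a new optimal coupling at each noise level.

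To recover Talagrand's inequality, let $p$ be uniform on $[0,1]^d$. As $\tau\to\infty$, the rescaled encoder $E^p_\tau/\tau$ converges to the coordinatewise Gaussian quantile map. This map sends $p$ to $\gamma=\mathcal N(0,I)$, and sends $q$ to a measure $\nu$ with $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(q\|p)$. Every $\nu$ with bounded density with respect to $\gamma$ arises in this way. Divide (4) by $\tau^2$ and use the lower semicontinuity of $W_2$ to obtain
$$W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma).$$
Inequality (4) extends this to finite noise levels and arbitrary bounded data, with the relative entropy replaced by the part of it that noise has destroyed.
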